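# Association of bounded signals observed with compactly supported or Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An associated random vector stays associated when i.i.d. noise is added. We ask what can be said in the opposite direction when the noise is compactly supported or Gaussian. For a bounded signal of fixed length, association of the data forces the monotone exponential functions of the signal to be nonnegatively correlated. We prove a converse. If these inequalities hold with a uniform margin, every sufficiently wide Gaussian noise makes the signal associated. So does an explicit compactly supported noise, under a mild lower bound on the marginal laws near their endpoints. For almost every law on a finite grid, the inequalities are necessary and sufficient. Examples show that the margin cannot be omitted in general and that the noise level must depend on the length of the signal. We also give a version for negative association.

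*Keywords:* association; deconvolution; compactly supported noise; cumulant generating function

*MSC 2020:* 60E15, 62H05, 62G07

## 1. Introduction

Let the data $Y=(Y_1,\dots,Y_n)$, $n\ge2$, be given by

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n, \tag{1.1}$$

where:

- **(A1)** The signal $X=(X_1,\dots,X_n)$ takes values in $[0,1]^n$.
- **(A2)** The noises $\varepsilon_j$ are i.i.d., and $\mathbb Ee^{r\varepsilon_1}<\infty$ for all $r\in\mathbb R$.
- **(A3)** The vectors $X$ and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ are independent.

Any bounded signal satisfies (A1) after a change of location and scale. Compactly supported and Gaussian noises satisfy (A2).

Masry [8] studied density deconvolution for signals that are associated in the sense of Esary et al. [4]. Thuy and Phuong [14] extended this study to compactly supported noise. Their Remark 3.3 notes that association passes from $X$ to $Y$. Only $Y$ is observed, however, which suggests the opposite question. *Which signals can produce associated data when the noise is compactly supported?*

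For a Gaussian signal with Gaussian noise, Pitt's theorem [11] settles the matter: $Y$ is associated exactly when the covariances of $X$ are nonnegative. For general signals, the closest results we know concern stochastic domination. Pomatto et al. [13] showed that a strict inequality between two means becomes stochastic domination after a suitable noise is added. They also observed that light-tailed noise meets an obstruction from moment generating functions, and Proposition 3.1 below uses the same observation.

For bounded variables, Mu et al. [9] proved that strict inequalities between normalized cumulant generating functions give domination after a bounded noise is added. Aubrun and Nechita [1] treated convolution powers, and Fritz [5] treated random vectors and more general ordered groups. These results, like ours, are in the spirit of Pólya's theorem [12] on positive polynomials.

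They do not answer our question. Association is a quadratic condition on the law, it involves two arbitrary monotone functions of $n$ variables, and our noise must have independent coordinates. We know of no earlier criterion for this problem.

We show that the answer is governed by the monotone exponentials $e^{s\cdot x}$ and $-e^{-s\cdot x}$, $s\in\mathbb R_+^n$. The laws on $[0,1]^n$ under which any two of these are nonnegatively correlated form exactly the closure of the set of laws that compactly supported noise can make associated. The same holds for Gaussian noise. The main tool, Lemma 5.3, says that wide noise turns the indicator of any increasing set into a mixture of monotone exponentials, with a small relative error uniformly over all such sets.

Section 2 introduces the criterion and two families of noise densities. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

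## 2. The criterion and the noise densities

We write $\mathbf e_j$ for the unit vectors, $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. Put $\mathcal O:=\mathbb R_+^n\cup(-\mathbb R_+^n)$. For $s\in\mathcal O$, let $\operatorname{sgn}(s)$ be the common sign of the nonzero coordinates, with $\operatorname{sgn}(\mathbf 0)=0$. Vectors $s,t$ are *disjoint* if $s_jt_j=0$ for every $j$. For vectors, and likewise for scalars, put

$$m(s):=\min\{1,\max_j|s_j|\}.$$

A random vector $Y$ is *associated* if $\operatorname{Cov}(f(Y),g(Y))\ge0$ for all coordinatewise nondecreasing Borel functions $f,g$ for which the covariance exists. It is *negatively associated* [6] if the opposite inequality holds whenever $f$ and $g$ depend on disjoint sets of coordinates. By Hoeffding's covariance identity, it suffices in both cases to test indicators of increasing Borel sets.

We use the following facts from [4]. Independent variables are associated. Association is preserved by independent unions, nondecreasing maps and weak limits.

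We say that a noise *makes $X$ associated* if the vector $Y$ in (1.1), under (A3), is associated.

Let $K(s):=\ln\mathbb Ee^{s\cdot X}$, and define

$$D(s,t):=K(s+t)-K(s)-K(t),\qquad \Gamma(s,t):=e^{D(s,t)}-1=\frac{\operatorname{Cov}(e^{s\cdot X},e^{t\cdot X})}{\mathbb Ee^{s\cdot X}\,\mathbb Ee^{t\cdot X}}.$$

**Definition 2.1.** For $c\in[0,1]$, consider the condition

$$\operatorname{sgn}(s)\operatorname{sgn}(t)\,D(s,t)\ge c\,m(s)m(t)\quad\text{for all disjoint }s,t\in\mathcal O. \tag{2.1}$$

The vector $X$ is *exponentially associated* if (2.1) holds with $c=0$. It is *strictly* so, with margin $c$, if (2.1) holds with $c>0$. Replacing $D$ by $-D$ defines *(strict) exponential negative association*.

Using $\Gamma$ in place of $D$ gives the same notions and changes the margin by at most a factor $2$. The notions are also invariant under translations and positive scalings. Lemma 5.1 shows that, in the positive case, the word "disjoint" may be deleted at the cost of a smaller margin.

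For $\sigma\ge1$ we use the noise densities

$$g_\sigma(y)\propto\exp\Big(-\frac{y^2}{2\sigma^2}\Big),\qquad b_\sigma(y)\propto\exp\Big(-\frac{y^2}{2\sigma^2(1-y^2/\sigma^4)}\Big)\,1_{\{|y|<\sigma^2\}}.$$

The density $b_\sigma$ is smooth and compactly supported, so it satisfies assumption (A7) of [14].

## 3. Main results

The necessary condition is elementary.

**Proposition 3.1.** *Assume (A1)–(A3). If $Y$ is associated, then $X$ is exponentially associated. If $Y$ is negatively associated, then $X$ is exponentially negatively associated.*

For the converse with compactly supported noise, we use a condition on the marginal laws:

- **(A4)** There is $\beta>0$ such that, for all $j$ and all $0<x\le1$,
$$\min\{\mathbb P(X_j\le x),\ \mathbb P(X_j\ge1-x)\}\ge\exp(-\beta x^{-1/3}).$$

This holds if $0$ and $1$ are atoms of each marginal. It also holds if each marginal has a density bounded below by a positive multiple of a beta density.

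**Theorem 3.2.** *Let $X$ satisfy (A1) and be strictly exponentially associated with margin $c$.*

(a) *The noise density $g_\sigma$ makes $X$ associated for all $\sigma\ge\sigma_0(n,c)$.*

(b) *If (A4) holds, the noise density $b_\sigma$ makes $X$ associated for all $\sigma\ge\sigma_0(n,c,\beta)$.*

An arbitrarily small contamination supplies both the margin and (A4). Let $P_*$ be the uniform law on $\{\mathbf 0,\mathbf 1\}$. If $X$ has law $P$, let $X^\delta$ have law $(1-\delta)P+\delta P_*$.

**Theorem 3.3.** *Under (A1), the following statements are equivalent.*

(i) *$X$ is exponentially associated.*

(ii) *For every $\delta\in(0,1)$, some compactly supported noise density makes $X^\delta$ associated.*

(iii) *For every $\delta\in(0,1)$, some Gaussian noise makes $X^\delta$ associated.*

(iv) *The law of $X$ is a weak limit of laws on $[0,1]^n$, each made associated by some noise satisfying (A2).*

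For typical discrete signals, no contamination is needed.

**Corollary 3.4.** *Let $\mathcal S\subset[0,1]$ be finite and contain $0$ and $1$. For Lebesgue almost every law of $X$ on $\mathcal S^n$, the following are equivalent: $X$ is exponentially associated; some compactly supported noise makes $X$ associated; some Gaussian noise makes $X$ associated.*

The method also covers negative dependence.

**Theorem 3.5.** *Assume (A1).*

(a) *If $X$ is strictly exponentially negatively associated, then $g_\sigma$ makes $X$ negatively associated for all large $\sigma$. So does $b_\sigma$ if, in addition, $\mathbf 0$ and $\mathbf 1$ are atoms of $X$.*

(b) *$X$ is exponentially negatively associated if and only if its law is a weak limit of laws on $[0,1]^n$ that Gaussian noise makes negatively associated.*

Three comments clarify the scope of these results.

▷ Newman [10] calls $X$ linearly positively quadrant dependent if $s\cdot X$ and $t\cdot X$ are positively quadrant dependent for all disjoint $s,t\in\mathbb R_+^n$. This property and weak association [3] both lie between association and exponential association. The proof of Proposition 3.1 works if $Y$ has either one. So, for almost every law on a finite grid, compactly supported noise can produce one of these properties exactly when it can produce association.

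▷ Part of the margin is forced. Suppose that all covariances of $X$ are positive and that a compactly supported noise makes $X$ associated. For $s$ in a bounded subset of $\mathcal O$ and a small fixed $\lambda>0$, the function $\operatorname{sgn}(s)e^{s\cdot y}-\lambda\sum_j|s_j|y_j$ is nondecreasing on a cube containing $Y$. Hence (2.1) holds on that subset with some $c>0$. For such signals, strictness adds only uniformity at infinity.

▷ We do not know whether (A4) can be removed from Theorem 3.2(b). We also give no criterion for infinite sequences. Example E3 shows that the direct analogue of Theorem 3.2 fails for them.

## 4. Examples

All noises in this section satisfy (A2). The theorems are applied after rescaling.

**E1. A transition.** Let $\gamma>0$, $\kappa:=\frac12(1+\gamma)^{-2}$ and $(a_0,a_1,a_2,a_3):=(-1,\,1+\gamma,\,-1-\gamma,\,1)$. Define $\Theta=(\Theta_1,\Theta_2)$ by

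$$\mathbb P(\Theta=(i,j))=\tfrac1{16}(1+\kappa a_ia_j),\qquad 0\le i,j\le3.$$

The marginals are uniform, and

$$\operatorname{Cov}(1_{\{\Theta_1=0\}},1_{\{\Theta_2\le1\}})=-\frac{\kappa\gamma}{16},\qquad\operatorname{Cov}(\Theta_1,\Theta_2)=\frac{\kappa(2-\gamma)^2}{16}.$$

Thus $\Theta$ is never associated. Moreover,

$$\Gamma(s\mathbf e_1,t\mathbf e_2)=\kappa\rho(e^s)\rho(e^t),\qquad\rho(z):=\frac{(z-1)(z^2-\gamma z+1)}{1+z+z^2+z^3}.$$

- If $\gamma<2$, then $\rho(e^s)$ has the sign of $s$, a simple zero at $0$, and limits $\pm1$ at $\pm\infty$. So $\Theta$ is strictly exponentially associated, and both $g_\sigma$ and $b_\sigma$ make it associated for large $\sigma$.
- If $\gamma>2$, then $\rho$ changes sign on $(1,\infty)$. No noise makes $\Theta$ associated, although its covariance is positive.
- If $\gamma=2$, then $\Theta$ is exponentially associated, yet no noise makes it associated. Indeed, an uncorrelated associated pair is independent [7], which would force $\Gamma(s\mathbf e_1,t\mathbf e_2)\equiv0$.

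The last case shows that strictness cannot be dropped from Theorem 3.2. In the next two examples we take $\gamma=1$.

**E2. Associated data from a stationary signal that is not associated.** Let $\Theta^{(j)}$ be i.i.d. copies of $\Theta$, and let $U_j$ be independent uniform variables on $(0,1)$, independent of these copies. Put

$$X_j:=\Theta_1^{(j)}+4\Theta_2^{(j-1)}+U_j,\qquad j\in\mathbb N.$$

This sequence is strictly stationary and $1$-dependent, and its marginal is uniform on $(0,16)$. It is not associated, because

$$\operatorname{Cov}(1_{\{X_1\le1\}},1_{\{X_2\le8\}})=-\kappa/64.$$

Choose $\sigma$ so that $b_\sigma$ makes $\Theta$ associated. Let $\varepsilon_j:=\zeta_j+4\zeta_j'$, where all $\zeta_j,\zeta'_j$ are independent with density $b_\sigma$. Each $Y_j$ is a nondecreasing function of the $U_k$ and of the independent associated pairs $(\Theta_1^{(k)}+\zeta_k,\ \Theta_2^{(k)}+\zeta'_{k+1})$. Hence the whole sequence $\{Y_j\}$ is associated. The converse of Remark 3.3 of [14] therefore fails for stationary signals with a bounded density and compactly supported noise.

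**E3. The noise level must depend on $n$.** Given $\Theta$, let $B_1,B_2,\dots$ be i.i.d. binomial variables with parameters $\Theta_2$ and $1/16$. The sequence $X_j:=\Theta_1+4B_j$ is strictly stationary. Put

$$\ell(r):=\ln\frac{15+e^{4r}}{16},\qquad\tilde s:=\Big(\sum_js_j,\ \sum_j\ell(s_j)\Big).$$

For disjoint $s,t\in\mathcal O$ we have $D_X(s,t)=D_\Theta(\tilde s,\tilde t)$. Also $\operatorname{sgn}(\tilde s)=\operatorname{sgn}(s)$ and $m(\tilde s)\ge m(s)$. By Lemma 5.1 applied to $\Theta$, every $(X_1,\dots,X_n)$ is strictly exponentially associated, with a margin independent of $n$.

Suppose that one noise made the whole sequence associated. Apply the conditional law of large numbers to the averages of $Y_j$ and of $e^{rY_j}$, $r>0$. It shows that

$$\big(\Theta_1+\Theta_2/4,\ \Theta_1+\Theta_2\,\ell(r)/r\big)$$

is associated. Letting $r\to\infty$, we find that $(\Theta_1+\Theta_2/4,\ \Theta_1/4+\Theta_2)$ is associated. Its coordinatewise integer part is $\Theta$, which contradicts E1.

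## 5. Proofs

*Proof of Proposition 3.1.* For disjoint $s,t$, the variables $s\cdot\varepsilon$ and $t\cdot\varepsilon$ are independent. Hence $D(s,t)$ is the same for $Y$ as for $X$. For $s\in\mathcal O$, the function $\operatorname{sgn}(s)e^{s\cdot y}$ is nondecreasing. Applying the definition of association, or of negative association, to two such functions gives the result. □

The proof of Theorem 3.2 rests on four lemmas. The first removes the disjointness restriction.

**Lemma 5.1.** *Assume (A1) and (2.1). Then, for all $s,t\in\mathcal O$,*

$$\operatorname{sgn}(s)\operatorname{sgn}(t)D(s,t)\ge\frac{e^{-n}c^2}{64}\,m(s)m(t).$$

*Proof.* Put $c_1:=e^{-n}c^2/32$. Letting $r\downarrow0$ in $D(r\mathbf e_i,r\mathbf e_j)/r^2$ gives $\operatorname{Cov}(X_i,X_j)\ge c$ for $i\ne j$. Hence $\operatorname{Var}X_i\ge c^2$.

*Step 1: random allocation.* Let $s,t\in\mathbb R_+^n$. Independently for each $j$ with $s_j+t_j>0$, let $S_j=s_j+t_j$ with probability $s_j/(s_j+t_j)$. In all other cases let $S_j=0$. Put $T:=s+t-S$. Then $S$ and $T$ are disjoint and have means $s$ and $t$. Since $K$ is convex,

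$$D(s,t)\ge\mathbb ED(S,T)\ge c\,\mathbb E[m(S)m(T)].$$

If $t_i\le1$, then $\mathbb Em(S_i)=s_i/\max\{s_i+t_i,1\}\ge m(s_i)/2$, and similarly for $T_j$. Therefore

$$D(s,t)\ge\tfrac c4\,m(s_i)m(t_j)\qquad\text{if }i\ne j,\ t_i\le1,\ s_j\le1. \tag{5.1}$$

*Step 2: a shared coordinate.* We claim that, for every $i$,

$$D(s,t)\ge c_1m(s_i)m(t_i). \tag{5.2}$$

By symmetry, assume $0<a:=s_i\le b:=t_i$. Allocating all other coordinates as in Step 1 reduces the claim to $s=u+a\mathbf e_i$ and $t=v+b\mathbf e_i$, where $u,v\in\mathbb R_+^n$ are disjoint and $u_i=v_i=0$.

Put $\lambda:=a/(a+b)\le1/2$, $\psi(r):=K(u+r\mathbf e_i)$, and

$$J:=\lambda\psi(a+b)+(1-\lambda)\psi(0)-\psi(a)=\int_0^{a+b}\min\{a,r\}\Big(1-\frac{\max\{a,r\}}{a+b}\Big)\psi''(r)\,dr\ge0.$$

Convexity of $r\mapsto K(v+r\mathbf e_i)$ gives

$$D(s,t)\ge\lambda D(u+(a+b)\mathbf e_i,v)+(1-\lambda)D(u,v+(a+b)\mathbf e_i)+J\ge\tfrac c2m(u)m(b)+J.$$

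This proves (5.2) if $m(u)=1$. Otherwise, for $0\le r\le1$, the number $\psi''(r)$ is the variance of $X_i$ under a tilted law whose density with respect to the law of $X$ is at least $e^{-n}$. So $\psi''(r)\ge e^{-n}c^2$. Restricting the integral to $m(b)/4\le r\le m(b)/2$ gives $J\ge c_1m(a)m(b)$.

*Step 3: equal signs.* Choose $i,j$ with $m(s_i)=m(s)$ and $m(t_j)=m(t)$. If $i=j$ or $t_i\ge1$, use (5.2) at $i$. If $s_j\ge1$, use (5.2) at $j$. In the remaining case use (5.1). Each case gives $D(s,t)\ge c_1m(s)m(t)$. Applying this to $\mathbf 1-X$ handles $s,t\in-\mathbb R_+^n$.

*Step 4: opposite signs.* For $s,t\in\mathbb R_+^n$, let $w$ be their coordinatewise minimum, and put $s':=s-w$ and $t':=t-w$. Then $s',t'$ are disjoint, and

$$-D(s,-t)=D(s',w)+D(-t',-w)-D(s',-t')+K(w)+K(-w).$$

Since $K(w/2)+K(-w/2)\ge0$, Step 3 gives

$$K(w)+K(-w)\ge D(\tfrac w2,\tfrac w2)+D(-\tfrac w2,-\tfrac w2)\ge\tfrac{c_1}2m(w)^2.$$

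Consequently,

$$-D(s,-t)\ge\tfrac{c_1}2\big(m(s')+m(w)\big)\big(m(t')+m(w)\big)\ge\tfrac{c_1}2m(s)m(t).\qquad\square$$

From now on, $p=p(0)e^{-V}$ denotes $g_\sigma$ or $b_\sigma$. In both cases $V$ is even and convex, and $V(y)=\sigma^2U(y/\sigma^2)$. Here $U(z)=z^2/2$ for $g_\sigma$, and $U(z)=z^2/(2(1-z^2))$, $|z|<1$, for $b_\sigma$. For $r\ge0$, put

$$\hat r:=r\quad\text{for }g_\sigma,\qquad\hat r:=(r-r^{3/4})^+\quad\text{for }b_\sigma.$$

We extend this map to an odd function and apply it to vectors coordinatewise.

**Lemma 5.2.** *As $\sigma\to\infty$, the density $\sigma p(\sigma\,\cdot)$ converges to the standard Gaussian density, pointwise and in $L^1$. There is an absolute constant $C$ such that $\|p'\|_1\le C/\sigma$ and $\|p''\|_1\le C/\sigma^2$. If $y\ge0$, $p(y)>0$ and $r=V'(y)$, then $r\ge y/\sigma^2$ and*

$$0\le e^{-r\xi}-\frac{p(y+\xi)}{p(y)}\le\frac C{\sigma^2}e^{-\hat r\xi},\qquad0\le\xi\le1. \tag{5.3}$$

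*Proof.* We have $V(\sigma u)\ge u^2/2$ and $V(\sigma u)\to u^2/2$. Dominated convergence gives the first assertion, and hence $\|p'\|_1=2p(0)\le C/\sigma$.

Since $p''=(V'^2-V'')p$ has integral zero, $\|p''\|_1\le2\int V''p$. In both cases $U''\le8(1+2U)^3$. Thus

$$V''e^{-V}\le C\sigma^{-2}e^{-V/2}\le C\sigma^{-2}e^{-y^2/(4\sigma^2)},$$

which gives the bound on $\|p''\|_1$.

The inequality $r\ge y/\sigma^2$ follows from $U'(z)\ge z$. Convexity gives $Q:=e^{r\xi}p(y+\xi)/p(y)\le1$. For $g_\sigma$ we have $Q=e^{-\xi^2/(2\sigma^2)}$, and (5.3) follows.

For $b_\sigma$, put $z=y/\sigma^2$. We claim that

$$1-Q\le4\xi^2\sigma^{-2}(1-z)^{-3}.$$

If $\xi\le\sigma^2(1-z)/2$, this follows from Taylor's formula and $U''(z)\le(1-z)^{-3}$. Otherwise the right side is at least $1$. Since $r=z/(1-z^2)^2$, we have $(1-z)^{-3}\le C(1+r^{3/2})$. Finally, $(1+r^{3/2})\xi^2\le2e^{(r-\hat r)\xi}$, where for $r\ge1$ we use $x^2\le e^x$ with $x=r^{3/4}\xi$. □

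For $s\in\mathcal O$ and $x\in[0,1]^n$, put

$$h_s(x):=\exp\Big(s\cdot x-\sum_js_j^+\Big),$$

so that $0<h_s\le h_{\hat s}\le1$. For an increasing Borel set $A\subset\mathbb R^n$, put $F_A(x):=\mathbb P(x+\varepsilon\in A)$.

**Lemma 5.3.** *Let $\eta>0$ and $\sigma\ge\sigma_1(n,\eta)$. For every increasing Borel set $A$ there are a constant $d$, a finite positive measure $\nu$ on $\mathcal O$, and a Borel function $\alpha$ with $|\alpha|\le\eta$ such that*

$$F_A(x)=d+\int\operatorname{sgn}(s)\big[h_s(x)+m(s)\alpha(x)h_{\hat s}(x)\big]\,\nu(ds),\qquad x\in[0,1]^n. \tag{5.4}$$

*Proof.* For large $\sigma$, Lemma 5.2 gives $F_A(\mathbf 1)-F_A(\mathbf 0)\le1/2$. So $F_A(\mathbf 1)\le3/4$ or $F_A(\mathbf 0)\ge1/4$. The increasing set $A':=\{y:\mathbf 1-y\notin A\}$ satisfies $F_{A'}(x)=1-F_A(\mathbf 1-x)$, and $h_s(\mathbf 1-x)=h_{-s}(x)$. We may therefore assume that $a:=F_A(\mathbf 1)\le3/4$.

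It suffices to find a finite positive measure $\nu$ on $\mathbb R_+^n$ with

$$\Big|F_A-\int h_s\,\nu(ds)\Big|\le\eta\int m(s)h_{\hat s}\,\nu(ds)\quad\text{on }[0,1]^n. \tag{5.5}$$

Put $\xi:=\mathbf 1-x$ and $f(y):=1_A(\mathbf 1+y)$. Then $F_A(x)=\int f(y)\prod_jp(y_j+\xi_j)\,dy$.

*Step 1: one coordinate.* Let $r(y):=V'(y)^+$ where $p(y)>0$. For $\xi\in[0,1]$ and a bounded nondecreasing function $\phi\ge0$, define

$$T_\xi\phi:=\int\phi(y)p(y+\xi)\,dy,\qquad S_\xi\phi:=\int\phi\,e^{-\xi r}p,\qquad\hat S_\xi\phi:=\int\phi\,e^{-\xi\hat r}p.$$

Use (5.3) on $y\ge0$, and use $r=0$ and $\phi\le\phi(0)$ on $y<0$. This gives

$$|T_\xi\phi-S_\xi\phi|\le C\sigma^{-2}\hat S_\xi\phi+\phi(0)\|p'\|_1.$$

For large $\sigma$, the left inequality in (5.3) also gives

$$\hat S_\xi\phi\ge S_\xi\phi\ge\phi(0)\int_0^\infty p(y+\xi)\,dy\ge\phi(0)/4.$$

Hence, for large $\sigma$,

$$|T_\xi\phi-S_\xi\phi|\le C\sigma^{-1}\hat S_\xi\phi,\qquad T_\xi\phi\le2\hat S_\xi\phi. \tag{5.6}$$

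*Step 2: all coordinates.* Integrating some coordinates of $f$ against positive measures leaves a nonnegative nondecreasing function of the others. We can thus replace $T_{\xi_j}$ by $S_{\xi_j}$ one coordinate at a time, using (5.6). Let $\nu_0$ be the image of $f(y)\prod_jp(y_j)\,dy$ under $y\mapsto(r(y_j))_j$. We obtain

$$\Big|F_A-\int h_s\,\nu_0(ds)\Big|\le\frac{C_n}\sigma\int h_{\hat s}\,\nu_0(ds), \tag{5.7}$$

where $C_n$ depends only on $n$. Put $R:=C_n/\eta$, and assume $\sigma\ge R$.

*Step 3: the case $f(R\sigma\mathbf 1)=0$.* Every $y$ with $f(y)=1$ has a coordinate larger than $R\sigma$. By Lemma 5.2, $m(s)\ge R/\sigma$ for $\nu_0$-almost every $s$. So (5.7) implies (5.5) with $\nu=\nu_0$.

*Step 4: the case $f(R\sigma\mathbf 1)=1$.* For large $\sigma$,

$$a\ge\mathbb P(\varepsilon_1\ge R\sigma)^n\ge a_0(n,\eta)>0.$$

Put $v:=\nabla F_A(\mathbf 1)/a\in\mathbb R_+^n$. By Lemma 5.2, $v_j\le C/(a_0\sigma)$ and all second derivatives of $F_A$ are bounded by $C/\sigma^2$. The functions $F_A$ and $ah_v$ agree to first order at $\mathbf 1$, so

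$$|F_A-ah_v|\le C(n,\eta)\sigma^{-2}\quad\text{on }[0,1]^n. \tag{5.8}$$

It remains to bound $v$ from below. Given all coordinates of $\varepsilon$ except the $j$th, $f$ is the indicator of a half-line with some endpoint $\tau_j\in[-\infty,\infty]$. Thus $\partial_jF_A(\mathbf 1)=\mathbb Ep(\tau_j)$, with $p(\pm\infty)=0$. The corresponding conditional variance of $f(\varepsilon)$ is at most

$$\int_{|\tau_j|}^\infty p\le\frac{p(\tau_j)}{2p(0)},$$

because $V(y+y')\ge V(y)+V(y')$ for $y,y'\ge0$.

The Efron–Stein inequality [2, Theorem 3.1] bounds the variance of a function of independent variables by the sum of the expectations of these conditional variances. Therefore

$$a(1-a)\le\frac a{2p(0)}\sum_jv_j.$$

Since $a\le3/4$, this gives $m(v)\ge p(0)/(2n)$.

Let $\nu$ be the point mass at $v$ with weight $a$. For large $\sigma$ we have $h_{\hat v}\ge1/2$, so the right side of (5.5) is at least $\eta a_0p(0)/(4n)$. This is of order $1/\sigma$ and eventually exceeds the bound in (5.8). None of the thresholds depends on $A$. □

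The last lemma shows that the error term in (5.4) cannot change the sign of a covariance. Put

$$H_s:=\frac{h_s(X)}{\mathbb Eh_s(X)},\qquad\hat H_s:=\frac{h_{\hat s}(X)}{\mathbb Eh_s(X)}.$$

Then $H_s\le\hat H_s$ and $\operatorname{Cov}(H_s,H_t)=\Gamma(s,t)$.

**Lemma 5.4.** *For $c'\in(0,1]$ and $L\ge1$ there is $\eta=\eta(n,c',L)>0$ with the following property. Suppose that $s,t\in\mathcal O$ satisfy $|D(s,t)|\ge c'm(s)m(t)$ and*

$$\mathbb E\hat H_s\le L,\qquad\mathbb E\hat H_t\le L,\qquad\mathbb E\hat H_s\hat H_t\le L(1+|\Gamma(s,t)|). \tag{5.9}$$

*Then, for all Borel functions $\alpha,\alpha'$ bounded in absolute value by $\eta$, the covariance of $(h_s+m(s)\alpha h_{\hat s})(X)$ and $(h_t+m(t)\alpha'h_{\hat t})(X)$ has the sign of $D(s,t)$.*

*Proof.* If $s$ or $t$ is zero, both quantities vanish. Otherwise put $W:=m(s)\alpha(X)\hat H_s$ and $W':=m(t)\alpha'(X)\hat H_t$. The covariance in question is a positive multiple of $\operatorname{Cov}(H_s+W,H_t+W')$.

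We have $|H_t-1|\le C_nm(t)(1+H_t)$. This is trivial if $m(t)=1$, and otherwise follows from $|\ln H_t|\le n\,m(t)$. Hence

$$|\operatorname{Cov}(W,H_t)|=|\mathbb EW(H_t-1)|\le C_n\eta\,m(s)m(t)\,\mathbb E\hat H_s(1+\hat H_t).$$

A symmetric bound holds for $\operatorname{Cov}(H_s,W')$. Also,

$$|\operatorname{Cov}(W,W')|\le\eta^2m(s)m(t)\big(\mathbb E\hat H_s\hat H_t+L^2\big).$$

Writing $\Gamma=\Gamma(s,t)$ and taking $\eta\le1$, we get from (5.9) that

$$|\operatorname{Cov}(H_s+W,H_t+W')-\Gamma|\le C(n,L)\,\eta\,m(s)m(t)(1+|\Gamma|).$$

On the other hand,

$$\frac{|\Gamma|}{1+|\Gamma|}\ge\tfrac14\min\{|D(s,t)|,1\}\ge\tfrac{c'}4m(s)m(t).$$

It suffices to take $\eta<c'/(4C(n,L))$. □

*Proof of Theorem 3.2.* We first verify (5.9) for all $s,t\in\mathcal O$. In part (a), $\hat H_s=H_s$, so $L=1$ works.

In part (b), consider the concave function $k(u):=-\ln\mathbb Eh_u(X)$ on $\mathbb R_+^n$. By (A4), $k(r\mathbf e_j)\le rx+\beta x^{-1/3}$ for $0<x\le1$. Take $x=r^{-3/4}$ if $r\ge1$, and use $k(r\mathbf e_j)\le r$ if $r\le1$. This gives

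$$k(r\mathbf e_j)\le(1+\beta)r^{1/4},\qquad r\ge0.$$

For $0<w_j\le u_j$, concavity and (2.1) give

$$k(u)-k(u-w_j\mathbf e_j)\le\frac{w_j}{u_j}\big(k(u)-k(u-u_j\mathbf e_j)\big)\le\frac{w_j}{u_j}k(u_j\mathbf e_j).$$

Let $s,t\in\mathbb R_+^n$, $u:=s+t$ and $w:=u-\hat s-\hat t$. Then $0\le w_j\le\min\{u_j,2u_j^{3/4}\}$. Lowering the coordinates one at a time, we find

$$k(s+t)-k(\hat s+\hat t)\le2n(1+\beta).$$

With $L_0:=e^{2n(1+\beta)}$, this reads $\mathbb E\hat H_s\hat H_t\le L_0(1+\Gamma(s,t))$. Taking $t=\mathbf 0$ gives $\mathbb E\hat H_s\le L_0$. The same argument applies on $-\mathbb R_+^n$. If $s$ and $t$ have opposite signs, Lemma 5.1 applied to $\hat s,\hat t$ gives

$$\mathbb E\hat H_s\hat H_t\le\mathbb E\hat H_s\,\mathbb E\hat H_t\le L_0^2.$$

So (5.9) holds with $L=L_0^2$.

In either part, take $\eta$ from Lemma 5.4 with $c'=e^{-n}c^2/64$, and let $\sigma\ge\sigma_1(n,\eta)$. For increasing Borel sets $A,B$,

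$$\operatorname{Cov}(1_A(Y),1_B(Y))=\mathbb E\operatorname{Cov}(1_A(Y),1_B(Y)\mid X)+\operatorname{Cov}(F_A(X),F_B(X)). \tag{5.10}$$

The first term is nonnegative, because the $Y_j$ are independent given $X$. Insert (5.4) for $F_A$ and $F_B$ into the second term. All integrands are bounded, so Fubini's theorem turns it into a double integral, against positive measures, of $\operatorname{sgn}(s)\operatorname{sgn}(t)$ times the covariance in Lemma 5.4. By Lemmas 5.1 and 5.4, this integrand is nonnegative. Thus $Y$ is associated. □

*Proof of Theorem 3.3.* Each of (ii) and (iii) implies (iv). Statement (iv) implies (i) by Proposition 3.1, since $K(s)$ is weakly continuous in the law on $[0,1]^n$.

Assume (i). The function $f_s:=\operatorname{sgn}(s)h_s$ is nondecreasing, and

$$f_s(\mathbf 1)-f_s(\mathbf 0)=1-e^{-\sum_j|s_j|}\ge m(s)/2.$$

Let $\Lambda$ record whether $X^\delta$ is drawn as $\mathbf 0$, as $X$ or as $\mathbf 1$, ordered in this way. For disjoint $s,t\in\mathcal O$, the conditional covariance of $f_s(X^\delta)$ and $f_t(X^\delta)$ given $\Lambda$ is nonnegative by (i).

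Their conditional means $\mu_s(\Lambda)$ and $\mu_t(\Lambda)$ are nondecreasing in $\Lambda$, and their covariance equals

$$\sum_{\lambda<\lambda'}\mathbb P(\Lambda=\lambda)\mathbb P(\Lambda=\lambda')\big(\mu_s(\lambda')-\mu_s(\lambda)\big)\big(\mu_t(\lambda')-\mu_t(\lambda)\big).$$

Keeping only the extreme pair gives

$$\operatorname{Cov}(f_s(X^\delta),f_t(X^\delta))\ge\frac{\delta^2}{16}m(s)m(t).$$

Since $h_s,h_t\le1$, the same lower bound holds for $\operatorname{sgn}(s)\operatorname{sgn}(t)\Gamma(s,t)$ computed for $X^\delta$. So $X^\delta$ is strictly exponentially associated. It satisfies (A4) with $\beta=\ln(2/\delta)$. Theorem 3.2 now yields (ii) and (iii). □

*Proof of Corollary 3.4.* Almost every law on $\mathcal S^n$ has full support and hence satisfies (A4). By Proposition 3.1 and Theorem 3.2, it suffices to show that the Borel set of laws that are exponentially associated, but not strictly so, is null.

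By the preceding proof, every law strictly between $P_*$ and an exponentially associated law is strictly exponentially associated. The set in question therefore meets each half-line starting at $P_*$ in at most one point. Integration in polar coordinates centred at $P_*$ shows that it is null. □

*Proof of Theorem 3.5.* (a) For $g_\sigma$, condition (5.9) holds with $L=1$. For $b_\sigma$, let $q>0$ be the smaller of the masses at $\mathbf 0$ and $\mathbf 1$. Then $\hat H_s\le1/q$, so (5.9) holds with $L=q^{-2}$.

Let $A$ and $B$ be increasing sets depending on disjoint sets of coordinates $I$ and $J$. The first term on the right of (5.10) vanishes. Apply Lemma 5.3 in $\mathbb R^I$ and in $\mathbb R^J$, so that only disjoint pairs $s,t$ occur in the resulting double integral. By the hypothesis and Lemma 5.4, its integrand is nonpositive once $\sigma$ is large, uniformly in $A$ and $B$.

(b) The "if" part follows from Proposition 3.1 and continuity. For the converse, let $Z$ be independent of $X$ and uniform on $\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_n\}$. Put $u(s):=(n+1)^{-1}\sum_j(e^{s_j}-1)>-1$. For disjoint $s,t\in\mathcal O$,

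$$\Gamma_Z(s,t)=-\frac{u(s)}{1+u(s)}\cdot\frac{u(t)}{1+u(t)}.$$

Here $u(s)$ has the sign of $s$, and $|u(s)|\ge m(s)/(2n+2)$. So $Z$ is strictly exponentially negatively associated. Since $D$ is additive over independent summands, so is $(1-\delta)X+\delta Z$ for every $\delta\in(0,1)$. Apply (a) to this vector and let $\delta\to0$. □

## References

[1] *G. Aubrun, I. Nechita*: Stochastic domination for iterated convolutions and catalytic majorization. Ann. Inst. Henri Poincaré, Probab. Stat. 45 (2009), 611–625.

[2] *S. Boucheron, G. Lugosi, P. Massart*: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, Oxford, 2013.

[3] *R. M. Burton, A. R. Dabrowski, H. Dehling*: An invariance principle for weakly associated random vectors. Stochastic Processes Appl. 23 (1986), 301–306.

[4] *J. D. Esary, F. Proschan, D. W. Walkup*: Association of random variables, with applications. Ann. Math. Stat. 38 (1967), 1466–1474.

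[5] *T. Fritz*: Characterizing the asymptotic and catalytic stochastic orders on topological abelian groups. arXiv:2004.13655.

[6] *K. Joag-Dev, F. Proschan*: Negative association of random variables, with applications. Ann. Stat. 11 (1983), 286–295.

[7] *E. L. Lehmann*: Some concepts of dependence. Ann. Math. Stat. 37 (1966), 1137–1153.

[8] *E. Masry*: Deconvolving multivariate kernel density estimates from contaminated associated observations. IEEE Trans. Inf. Theory 49 (2003), 2941–2952.

[9] *X. Mu, L. Pomatto, P. Strack, O. Tamuz*: Monotone additive statistics. Econometrica 92 (2024), 995–1031.

[10] *C. M. Newman*: Asymptotic independence and limit theorems for positively and negatively dependent random variables. In: Inequalities in Statistics and Probability. IMS Lecture Notes Monogr. Ser. 5, 1984, 127–140.

[11] *L. D. Pitt*: Positively correlated normal variables are associated. Ann. Probab. 10 (1982), 496–499.

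[12] *G. Pólya*: Über positive Darstellung von Polynomen. Vierteljschr. Naturforsch. Ges. Zürich 73 (1928), 141–145.

[13] *L. Pomatto, P. Strack, O. Tamuz*: Stochastic dominance under independent noise. J. Polit. Econ. 128 (2020), 1877–1900.

[14] *L. T. H. Thuy, C. X. Phuong*: Density deconvolution with associated stationary data. Appl. Math. 68 (2023), 685–708.
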